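\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\con}{\mathrm{con}}

\title{Necessary and Sufficient Positivity for the Evaluation of\\ Active Feature Acquisition Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active feature acquisition (AFA) agent decides which costly measurements to take before a prediction is made. Its performance usually has to be estimated from records collected under a different policy. Von Kleist, Zamanian, Shpitser and Ahmidi showed that, when acquisitions are unconfounded and have no direct effect, this is possible under a sufficient condition called global positivity. We replace it by a strictly weaker condition, \emph{signed positivity}, and prove that the new condition is also necessary. For arbitrary policies and any mixture of discrete and continuous features, it holds exactly when the error rate of every classifier can be estimated without bias. Its square-integrable version holds exactly when every error rate can be estimated at rate $n^{-1/2}$. If the support of the retrospective policy is described by finitely many thresholds, signed positivity is equivalent to identification itself. For binary and continuous tests under budgets, contraindications and stopping rules, we reduce it to an explicit criterion. In general, deciding it is PSPACE-complete, even for finite-state policies. We also extend the doubly robust estimator to the newly identified agents.
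\end{abstract}

\section{Introduction}

Diagnostic tests cost money and can harm patients. Active feature acquisition (AFA) aims to order only the useful ones: an agent chooses tests step by step, and a classifier makes a diagnosis from the results. Before such a system is used, one would like to know how often it will be wrong. The available records, however, show the tests that physicians chose, and many combinations of tests and results never appear in them.

Von Kleist et al.\ \cite{vk} formulated this as the problem of active feature acquisition performance evaluation (AFAPE). Their main theorem concerns tests that have no direct effect (NDE) on the patient and are ordered with no unobserved confounding (NUC). It identifies the expected cost of an agent under \emph{global positivity}. Roughly, at every step the physician must be able to order all the tests the agent wants, in a way that keeps this possible later. We ask how much of this condition is needed.

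\subsection{Serial Testing Example}
\label{sec:intro-example}

Two binary tests with results $Z_1,Z_2$ are available at consecutive times. A physician orders each with probability $1/2$, but never orders the second after a positive first result. The agent always orders both, and its diagnosis has cost $f(Z_1,Z_2,Y)$, where $Y$ is the true condition. No record shows $Z_2$ together with $Z_1=1$, so global positivity fails.

The agent can nevertheless be evaluated. Patients who received only the second test reveal the law of $(Z_2,Y)$. Patients who received both reveal the part of this law on which $Z_1=0$. The missing part is the difference. If $A$ is the set of tests in the record, then
\[
\E[f(Z_1,Z_2,Y)]=4\,\E\Big[\I(A=\{2\})f(1,Z_2,Y)+\I(A=\{1,2\})\big(f(0,Z_2,Y)-f(1,Z_2,Y)\big)\Big].
\]
This formula runs the agent on a result that is not in the record, and it gives one of the runs a negative weight.

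\subsection{Paper Goal}

Our goal is a positivity condition for AFAPE that cannot be weakened. Like global positivity, it should concern the two acquisition policies and apply to every classifier. We show that formulas of the above type provide such a condition. Although each classifier could have its own estimator, one system of signed weights always serves all of them, and it never has to invent or alter a continuous result.

\subsection{Paper Outline and Contributions}

Section~\ref{sec:background} reviews earlier work and Section~\ref{sec:problem} defines the problem. In Section~\ref{sec:signed} we introduce signed positivity and prove identification (Theorem~\ref{thm:id}). The identification formula of \cite{vk} is a special case. We then give a Bellman equation and a doubly robust estimator (Theorem~\ref{thm:dr}).

Section~\ref{sec:necessity} contains the converses, which are our main results. For arbitrary policies, signed positivity characterizes unbiased estimability, and its square-integrable version characterizes root-$n$ estimability (Theorem~\ref{thm:complete}). For threshold policies, which include all policies on discrete features, it characterizes identification and reduces to a finite linear system (Theorem~\ref{thm:threshold}). For hereditary policies with binary or continuous tests, we obtain an explicit necessary and sufficient criterion (Theorem~\ref{thm:flip}). Finally, we show that deciding identification is PSPACE-complete (Theorem~\ref{thm:pspace}).

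Section~\ref{sec:examples} gives examples, and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss limitations and conclude. The longer proofs are in the appendices.

\section{Background and Related Methods}
\label{sec:background}

\subsection{AFAPE and the No Direct Effect Assumption}

Robins et al.\ \cite{robins} introduced the NDE assumption for testing strategies. It has been used to relax positivity and gain efficiency in studies of monitoring regimes \cite{neugebauer,liu}. The closest work to ours is \cite{vk}, whose Theorem~3 we strengthen. The idea of simulating the agent on each record and then reweighting, called semi-offline reinforcement learning (RL), is due to that paper. Kobayashi et al.\ \cite{kobayashi} build Bayesian estimators on its static counterpart \cite{vkstatic}. These AFAPE results require that records containing all of the agent's acquisitions can occur. Zhang \cite{zhang} studies measurements that were never collected, within a Gaussian model, and proves non-identification by perturbations that are invisible in the data. We use such perturbations in a nonparametric model.

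\subsection{Missing Data}

Under NDE and NUC, the records are missing at random. Completeness results for graphical missing data models assume positivity of the missingness mechanism \cite{nabi}. Phung et al.\ \cite{phung} allow unsupported patterns but retain complete-case positivity. We fix the graph and let the support be arbitrary. Tikka et al.\ \cite{tikka} proved NP-hardness for a different identification problem, with context-specific independences.

\subsection{Linear Functionals and Signed Weights}

A single functional is pathwise differentiable exactly when its gradient lies in the range of the adjoint score operator \cite{vdv}. The first step in our proof of Theorem~\ref{thm:complete} is a version of this fact. The new part is the passage from separate solutions for each classifier to one simulator of a prescribed form. On finite spaces, the range condition is a span condition, familiar as global observability in partial monitoring \cite{bartok}. The purely discrete case of Theorem~\ref{thm:threshold} is an instance of that linear algebra. Signed off-policy weights have been used for slates with additive rewards \cite{slates}; we assume no structure on the cost. Recovering a binary table by inclusion--exclusion is also classical (see, e.g., \cite{drton}).

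\section{Problem Definition}
\label{sec:problem}

\subsection{Feature Acquisition Process}

We use the setting of \cite{vk}, with sets in place of indicator vectors. A \emph{test} is a feature at a time $t\in\{0,\dots,T\}$. Let $I$ be the finite set of tests and $Z_i$ the result that test $i$ would give. Thus $Z=(Z_i)_{i\in I}$ is the vector denoted $X_{(1)}$ in \cite{vk}.

A test is either \emph{discrete}, with finitely many and at least two values, or \emph{continuous}, with values in an interval that we rescale to $(0,1)$. Let $\nu$ be the corresponding product of counting and Lebesgue measures. For $a\subseteq I$, let $z_a=(z_i)_{i\in a}$, and let $\dis(a)$ and $\con(a)$ be the discrete and continuous tests in $a$.

Tests at time $0$, if there are any, are always acquired. A \emph{pattern} is a subset of $I$ that contains them. At time $t\geq1$, a policy selects a set $a^t$ of time-$t$ tests, given its past actions $\underline a^{t-1}$ and their results $\underline x^{t-1}$. It produces the pattern $a$ with probability
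\[
\pi(a\mid z)=\prod_{t=1}^T\pi^t(a^t\mid\underline x^{t-1},\underline a^{t-1}).
\]
We repeatedly use that $\pi(a\mid z)$ depends on $z$ only through $z_a$, and that $\sum_a\pi(a\mid z)=1$. The retrospective policy is $\pi_\beta$ and the known policy of the agent is $\pi_\alpha$. All functions and sets are Borel.

\subsection{Classification Process and Target Parameter}

The label $Y$ takes finitely many and at least two values. Let $P$ be the law of $(Z,Y)$. The data are independent copies of the \emph{record} $R=(A,Z_A,Y)$, where $A$ is drawn from $\pi_\beta(\cdot\mid Z)$. For a known bounded cost $f_C$, the target is
\begin{equation}
\label{eq:target}
J(P)=\E[\phi(Z,Y)],\qquad \phi(z,y)=\sum_{a'}\pi_\alpha(a'\mid z)\,f_C(a',z_{a'},y).
\end{equation}
This covers both acquisition and misclassification costs. If $f_C(a',x,y)=\I(f_{cl}(a',x)\neq y)$ for a classifier $f_{cl}$, we call $J$ an \emph{error rate}. The phrase ``every error rate'' ranges over all classifiers, with both policies fixed.

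\subsection{Assumptions}

\subsubsection{Fixed Assumptions}

\begin{assumption}[Measurement]
\label{as:meas}
Results are recorded without noise, consistency holds, and patients do not interfere with each other.
\end{assumption}

\begin{assumption}[NDE]
Acquisitions do not change $(Z,Y)$.
\end{assumption}

\begin{assumption}[NUC]
\label{as:nuc}
Given $(\underline A^{t-1},Z,Y)$, the action $A^t$ has law $\pi^t_\beta(\cdot\mid\underline X^{t-1},\underline A^{t-1})$.
\end{assumption}

These are the assumptions of the semi-offline view in \cite{vk}, under which \eqref{eq:target} is the expected cost at deployment. A converse must also specify which patients are possible, since no support is needed for results that cannot occur.

\begin{assumption}[Full support]
\label{as:support}
$P$ has a strictly positive density $p(z,y)$ with respect to the product of $\nu$ and counting measure.
\end{assumption}

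The density need not be smooth or bounded away from zero. We say that $J$ is \emph{identified} if every pair $(\tilde P,\tilde\pi_\beta)$ that satisfies Assumptions~\ref{as:meas}--\ref{as:support} and yields the same law of $R$ has $J(\tilde P)=J(P)$.

\subsubsection{Investigated Assumption}

Fix $\varepsilon_0>0$. Given a recorded past and agent actions $\underline a'^t$, define \emph{admissible} actions by backward recursion. An action $a^t$ is admissible if $a^t\supseteq a'^t$, if $\pi_\beta^t(a^t\mid\underline x^{t-1},\underline a^{t-1})\geq\varepsilon_0$, and, for $t<T$, if an admissible next action exists for every possible result $x^t$ and every next action the agent may take. Here ``possible'' means of positive conditional density.

\begin{assumption}[Global positivity \cite{vk}]
\label{as:global}
An admissible first action exists for every possible $x^0$ and every first action the agent may take.
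\end{assumption}

Let $\pi_{id}^t$ be any kernels concentrated on the admissible actions, set to zero where there are none. Written as an expectation, Theorem~3 of \cite{vk} states that Assumptions~\ref{as:meas}--\ref{as:nuc} and~\ref{as:global} imply
\begin{equation}
\label{eq:old}
J=\E\Bigg[\sum_{a'\subseteq A}\pi_\alpha(a'\mid Z)\,
\frac{\prod_{t=1}^T\pi_{id}^t(A^t\mid\underline a'^t,\underline X^{t-1},\underline A^{t-1})}{\pi_\beta(A\mid Z)}\,f_C(a',Z_{a'},Y)\Bigg].
\end{equation}

\section{Signed Semi-offline Reinforcement Learning View}
\label{sec:signed}

\textit{Assumptions in this section: Assumptions~\ref{as:meas}--\ref{as:support}.}

\subsection{The Signed Simulator}

We relax \eqref{eq:old} in three ways. Weights may be negative. They may depend on the whole simulated run without factorizing over time. Discrete results may be supplied by the simulator, while continuous results are still read from the record.

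A \emph{script} is a pair $s=(a',\xi)$ consisting of a pattern $a'$ and values $\xi$ for the tests in $\dis(a')$. There are finitely many scripts. The simulated cost of a script is
\[
C'_s=f_C\big(a',(\xi,Z_{\con(a')}),Y\big).
\]
It can be computed from any record with $A\supseteq\con(a')$.

\begin{definition}[Signed simulator]
A signed simulator is a family of real functions $\lambda_s(a,z_a,y)$, one for each script $s=(a',\xi)$, such that
\begin{enumerate}
\item[(S1)] $\lambda_s(a,z_a,y)=0$ unless $\pi_\beta(a\mid z)>0$ and $a\supseteq\con(a')$;
\item[(S2)] $\sum_a\lambda_s(a,z_a,y)=\pi_\alpha(a'\mid z)\,\I(z_{\dis(a')}=\xi)$ for $P$-almost all $(z,y)$.
\end{enumerate}
Its weights are $\rho_s=\lambda_s(R)/\pi_\beta(A\mid Z)$.
\end{definition}

\begin{assumption}[Signed positivity]
There is a signed simulator with $\E|\rho_s|<\infty$ for all $s$. We speak of \emph{square-integrable} signed positivity if there is one with $\E[\rho_s^2]<\infty$ for all $s$.
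\end{assumption}

Conditions (S1) and (S2) involve $\pi_\beta$ only through its support, and they do not involve the cost. Since $\E|\rho_s|=\sum_a\E|\lambda_s(a,Z_a,Y)|$, any bounded simulator yields signed positivity. If the nonzero values of $\pi_\beta$ are also bounded away from zero, its weights are bounded.

\subsection{Identification}

\begin{theorem}[Identification under signed positivity]
\label{thm:id}
Under signed positivity, $J$ is identified for every bounded cost, and
\begin{equation}
\label{eq:new}
J=\E\Big[\sum_s\rho_s\,C'_s\Big].
\end{equation}
\end{theorem}

\begin{proof}
By (S1), each product $\rho_sC'_s$ is a function of the record. By (S1) and (S2),
\[
\E[\rho_sC'_s\mid Z,Y]=C'_s\sum_a\lambda_s(a,Z_a,Y)
=\pi_\alpha(a'\mid Z)\,\I(Z_{\dis(a')}=\xi)\,f_C(a',Z_{a'},Y).
\]
The sum over $s$ is $\phi(Z,Y)$, which proves \eqref{eq:new}.

Suppose that $(\tilde P,\tilde\pi_\beta)$ yields the same law of $R$. Then $\pi_\beta^t$ and $\tilde\pi_\beta^t$ are versions of the same conditional law of $A^t$ given the recorded past. Hence, for $\tilde P$-almost all $z$, we have $\pi_\beta(a\mid z)=\tilde\pi_\beta(a\mid z)$ whenever the latter is positive. Both sum to one, so they agree for all $a$. Thus $(\tilde P,\pi_\beta)$ also yields the same law of $R$. Since $\tilde P\ll P$, condition (S2) holds under $\tilde P$, and \eqref{eq:new} gives $J(\tilde P)=J(P)$.
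\end{proof}

\begin{lemma}[Global positivity is a special case]
\label{lem:global}
Global positivity implies square-integrable signed positivity, with a simulator for which \eqref{eq:new} is \eqref{eq:old}.
\end{lemma}

\begin{proof}
Take
\[
\lambda_s(a,z_a,y)=\pi_\alpha(a'\mid z)\,\I(z_{\dis(a')}=\xi)\prod_{t=1}^T\pi_{id}^t(a^t\mid\underline a'^t,\underline x^{t-1},\underline a^{t-1}).
\]
The product vanishes unless $a\supseteq a'$ and $\pi_\beta(a\mid z)\geq\varepsilon_0^T$. So the right side is a function of $(a,z_a)$, (S1) holds, and $|\rho_s|\leq\varepsilon_0^{-T}$. For almost every $z$, all results along histories of positive $\pi_\beta(\cdot\mid z)$-probability are possible. If also $\pi_\alpha(a'\mid z)>0$, then drawing $a^1,\dots,a^T$ successively from $\pi_{id}$ never leads to an empty admissible set. The product therefore sums to one over $a$, which gives (S2).
\end{proof}

\begin{remark}[Role of full support]
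Neither the proof of formula \eqref{eq:new} nor that of Lemma~\ref{lem:global} uses strict positivity of $p$. They therefore recover \eqref{eq:old} under the assumptions of \cite{vk}.
\end{remark}

\subsection{Estimation}

In this subsection we assume that the support of $\pi_\beta$ is known, that its nonzero step probabilities are at least $\varepsilon_0$, and that a bounded simulator has been chosen. Let $H^t=(\underline A^t,\underline X^t,Y)$, and let $\mathcal A^t$ be the support of $\pi_\beta^t$ after $H^{t-1}$. The signed Bellman equation is
\begin{equation}
\label{eq:bellman}
V^T=\sum_s\lambda_s(R)C'_s,\qquad
Q^t(H^{t-1},A^t)=\E[V^t\mid H^{t-1},A^t],\qquad
V^{t-1}=\sum_{a^t\in\mathcal A^t}Q^t(H^{t-1},a^t).
\end{equation}
Let $\hat Q^t$ be bounded working models, and let $\hat\pi^t_\beta$ be working models that are bounded away from zero on $\mathcal A^t$. Suppressed arguments are $(H^{t-1},A^t)$. Put $\hat V^T=V^T$, $\hat V^{t-1}=\sum_{a^t\in\mathcal A^t}\hat Q^t(H^{t-1},a^t)$, and $\hat\omega^t=\prod_{\tau=1}^t1/\hat\pi_\beta^\tau$, with $\hat\omega^0=1$.

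The inverse probability weighting (IPW), direct method (DM) and double reinforcement learning (DRL) estimators are the sample means of, respectively,
\[
\hat\omega^TV^T,\qquad\hat V^0,\qquad
\hat\psi=\hat V^0+\sum_{t=1}^T\hat\omega^t(\hat V^t-\hat Q^t).
\]
The last is the usual sequential augmentation \cite{bang,kallus}, applied to the signed terminal value $V^T$. We write $\omega^t$ and $\psi$ for the quantities built from the true functions.

\begin{theorem}[Bellman equation and double robustness]
\label{thm:dr}
We have $J=\E[\omega^TV^T]=\E[V^0]$. For fixed working models,
\begin{equation}
\label{eq:remainder}
\E[\hat\psi]-J=\sum_{t=1}^T\E\bigg[\hat\omega^{t-1}\Big(\frac1{\pi_\beta^t}-\frac1{\hat\pi_\beta^t}\Big)(\hat Q^t-Q^t)\bigg].
\end{equation}
Thus the DRL estimator is unbiased and consistent if, at each step, one of the two models is correct.

Suppose instead that the models are cross-fitted over a fixed number of equal folds, obey the above bounds uniformly, are consistent in $L^2$, and satisfy $\sum_t\|\hat\pi_\beta^t-\pi_\beta^t\|_2\|\hat Q^t-Q^t\|_2=o_p(n^{-1/2})$. Then $\sqrt n(\hat J_{DRL}-J)$ converges in law to $\mathcal N(0,\operatorname{Var}\psi)$.
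\end{theorem}

The proof is in Appendix~\ref{app:dr}.

\section{Necessity of Signed Positivity}
\label{sec:necessity}

\textit{Assumptions in this section: Assumptions~\ref{as:meas}--\ref{as:support}.}

\subsection{Arbitrary Policies}

Hold $\pi_\beta$ fixed and consider the neighborhood
\[
\mathcal U=\{\tilde P\ll P:\ \tfrac12\leq d\tilde P/dP\leq\tfrac32\}
\]
of probability laws. Let $\mathcal R_n=\inf_{\hat J}\sup_{\tilde P\in\mathcal U}\E_{\tilde P}[(\hat J-J(\tilde P))^2]$ be the minimax risk from $n$ records. Estimators may use both $\pi_\beta$ and the center $P$. This only strengthens the necessity statements.

\begin{theorem}[Completeness of the signed view]
\label{thm:complete}
Let $\pi_\alpha$ and $\pi_\beta$ be arbitrary.
\begin{enumerate}
\item[(a)] Signed positivity holds if and only if every error rate has, for some sample size, an estimator that is unbiased on $\mathcal U$.
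\item[(b)] Square-integrable signed positivity holds if and only if $\liminf_n n\mathcal R_n<\infty$ for every error rate. In that case there is a constant $M$ such that $\mathcal R_n\leq M\|f_C\|_\infty^2/n$ for all $n$ and all bounded costs.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:complete}. The difficulty is that an estimator for one classifier may use records that lack some of the agent's continuous tests, and may depend on the classifier in any way. We first obtain a bound that is uniform over classifiers. We then apply it to classifiers that oscillate rapidly in each continuous result. A record that lacks one of these results cannot follow the oscillation, so its contribution disappears in the limit. What remains is a simulator.

\subsection{Threshold Policies}

Clinical rules that forbid a test usually refer to cut-off values. Divide the range of each continuous test into finitely many intervals of positive length, called \emph{bins}, and regard each value of a discrete test as its own bin. We call $\pi_\beta$ a \emph{threshold policy} if the bins of $z_a$ determine whether $\pi_\beta(a\mid z)>0$. The nonzero probabilities remain arbitrary, and so does $\pi_\alpha$.

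Let $\mathcal B$ be the finite set of bin vectors. A \emph{cell} $(a,k)$ is a pattern together with one bin for each of its tests. Its indicator on $\mathcal B$ is $\one_{a,k}(j)=\I(j_a=k)$. The cell is \emph{supported} if $\pi_\beta(a\mid\cdot)>0$ on it. It is \emph{reached} if $\pi_\alpha(a\mid\cdot)>0$ on a subset of it of positive measure.

\begin{theorem}[Exact identification for threshold policies]
\label{thm:threshold}
For a threshold policy $\pi_\beta$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every error rate is identified.
\item[(ii)] For every reached cell $(a',k')$,
\[
\one_{a',k'}\in\operatorname{span}\{\one_{a,k}:\ (a,k)\text{ is supported and }a\supseteq\con(a')\}.
\]
\item[(iii)] A bounded signed simulator exists.
\item[(iv)] Signed positivity holds.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:threshold}, reads the simulator off the coefficients in (ii). Since (ii) does not involve $P$, identification of all error rates holds either at every law of full support or at none.

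\subsection{Hereditary Policies}

For many policies no linear system has to be solved. Write $\pi(A\supseteq m\mid z)=\sum_{a\supseteq m}\pi(a\mid z)$.

\begin{definition}[Flip positivity]
Flip positivity holds if, for every $m\subseteq I$ and almost every $z$ with $\pi_\alpha(A\supseteq m\mid z)>0$, there is a $\tilde z$ that agrees with $z$ outside $\dis(m)$ and has $\pi_\beta(A\supseteq m\mid\tilde z)>0$.
\end{definition}

Thus the physician need not be able to order the tests $m$ for the patient at hand. It is enough that they can be ordered for a patient who differs only in the discrete results of those tests.

Let $O$ be a set of tests containing those at time $0$, and let $\preceq$ be a partial order on $I\setminus O$. We think of $O$ as the routine measurements and read $i\preceq j$ as ``$i$ is a prerequisite for $j$''. A pattern is \emph{closed} if it contains $O$ and all prerequisites of its members. A value $x$ of $Z_b$ is \emph{covered} if there is a pattern $a^*\supseteq b$ with $\pi_\beta(a^*\mid z)>0$ for almost all completions $z$ of $z_b=x$.

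\begin{definition}[Hereditary policy]
The policy $\pi_\beta$ is hereditary with respect to $(O,\preceq)$ if it uses only closed patterns and, for almost every $z$, whenever $\pi_\beta(a\mid z)>0$ and $b\subseteq a$ is closed, the value $z_b$ is covered.
\end{definition}

For example, take a policy that gives positive probability to every action not forbidden by a budget, a minimum spacing between tests, a contraindicating result or a stopping result. Deleting optional tests from a record violates none of these rules, so $a^*=b$ works. Tests that are allowed only after specified results of fixed earlier tests are accommodated by $\preceq$. Policies that always acquire $O$, and whose support depends on $z$ only through $z_O$, are hereditary with $a^*=a$. A hereditary policy need not be a threshold policy.

\begin{theorem}[Explicit identification criterion]
\label{thm:flip}
\leavevmode
\begin{enumerate}
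\item[(a)] For arbitrary policies, if every error rate is identified, then flip positivity holds.
\item[(b)] Suppose that $\pi_\beta$ is hereditary and every test outside $O$ is binary or continuous. Then flip positivity implies that a bounded signed simulator exists. Hence flip positivity, signed positivity and identification of every error rate are equivalent.
\end{enumerate}
\end{theorem}

\begin{corollary}[Marginal positivity for binary tests]
\label{cor:marginal}
Suppose that $\pi_\beta$ is hereditary without prerequisites and every test outside $O$ is binary. Then every error rate is identified if and only if, for each pattern $a'$, almost surely
\[
\E[\pi_\alpha(a'\mid Z)\mid Z_O]>0\quad\Longrightarrow\quad\Pr(A\supseteq a'\mid Z_O)>0.
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:flip}. The corollary does not condition on the result of any optional test, although both policies may react to these results.

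\subsection{Complexity of Deciding Identification}

We now show that no efficiently checkable criterion covers all policies, unless $\mathrm P=\mathrm{PSPACE}$. Consider one binary test at each time $1,\dots,T$. A \emph{finite-state policy} is given by a list of states for each time, an initial state, a nonempty set of allowed actions for each state, and a table that updates the state from the recorded symbol in $\{0,1,?\}$. The symbol $?$ means that the test was skipped. The policy chooses uniformly among the allowed actions.

For such policies, global positivity (with $\varepsilon_0=1/2$) can be checked in polynomial time, by running its backward recursion over pairs of states.

\begin{theorem}[Complexity of exact positivity]
\label{thm:pspace}
Given finite-state policies $\pi_\alpha$ and $\pi_\beta$, it is PSPACE-complete to decide whether every error rate is identified. This remains true when the number of states at each time is bounded by an absolute constant and the agent acquires only the last test.
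\end{theorem}

The proof is in Appendix~\ref{app:pspace}.

\section{Examples}
\label{sec:examples}

The following examples show that each of the three relaxations in Section~\ref{sec:signed} is needed.

\medskip\noindent
\textbf{Example 1 (Supplied results).}
Extend Section~\ref{sec:intro-example} to $T$ binary tests, each ordered with probability $1/2$ until a positive result is seen. This policy is hereditary and $\Pr(A=I)>0$. By Corollary~\ref{cor:marginal} and Theorem~\ref{thm:flip}, \emph{every} agent is identified, with bounded weights. Global positivity holds only for agents that never test after a positive result, because no record contains such a run.

There are $2^T$ deterministic agents of that kind. The number $N_T$ of all deterministic agents satisfies $N_0=1$ and $N_T=N_{T-1}+N_{T-1}^2$, so it grows doubly exponentially. For $T=4$, formula \eqref{eq:old} covers $16$ deterministic agents and formula \eqref{eq:new} covers all $1806$.

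\medskip\noindent
\textbf{Example 2 (Negative weights).}
Consider three continuous tests at consecutive times. Call a result low if it is below $1/2$, and put $L_i=\I(z_i<1/2)$. The first two tests are ordered by independent fair coins. The third is ordered with probability $1/2$ if the record so far shows a single result that is low, two low results, or two high results. Otherwise it is not ordered. The agent acquires only the third test. The identity
\[
1=L_1+L_2-L_1L_2+(1-L_1)(1-L_2)
\]
gives a simulator, and its negative term is unavoidable. Indeed, (S2) on $\{L_1\neq L_2\}$ forces $\lambda_s=1$ on the supported records with patterns $\{1,3\}$ and $\{2,3\}$. It then forces $\lambda_s=-1$ on complete records with $L_1=L_2=1$.

Now suppose that the third test is never ordered after two low results. Then no simulator exists, and by Theorem~\ref{thm:threshold} some error rate is not identified. Yet every patient still receives the third test with probability at least $1/8$. So flip positivity does not suffice without heredity.

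\medskip\noindent
\textbf{Example 3 (Dependence on the whole run).}
Tests $1,2$ are available at the first time and tests $3,4$ at the second. The physician chooses between the patterns $\{1,3\}$ and $\{1,2,4\}$ by a fair coin. The agent acquires test $1$ and then, depending on its result, either test $3$ or test $4$. Each first action of the physician rules out one continuation, so global positivity fails. A nonnegative simulator is obtained by using the first kind of record for runs that end in test $3$, and the second kind for runs that end in test $4$.

\section{Discussion and Future Work}
\label{sec:discussion}

\noindent\textit{1) What follows when global positivity fails?}
Its failure does not show that evaluation is impossible. Flip positivity is a natural first check, since it is always necessary. It is also sufficient in the setting of Theorem~\ref{thm:flip}(b), and Theorem~\ref{thm:threshold} decides the question for all threshold policies.

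\textit{Conclusion:} Unsupported acquisition trajectories can be compatible with root-$n$ evaluation.

\medskip
\noindent\textit{2) What do signed weights cost?}
Their variance can be large, and an estimate can fall outside the range of the cost. They also rely on NDE and NUC, because they subtract patients who were tested from patients who were not. We do not claim that the estimator of Theorem~\ref{thm:dr} is efficient, and we have not studied it empirically.

\textit{Conclusion:} The choice among valid simulators deserves further study.

\medskip
\noindent\textit{3) What do the converses leave open?}
They assume full support and concern all classifiers together, so a particular classifier may be evaluable when they fail. Outside the settings of Theorems~\ref{thm:threshold} and~\ref{thm:flip}(b), we characterize unbiased and root-$n$ estimability. We do not characterize targets that are identified but have neither property.

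\textit{Conclusion:} Such irregular identification remains an open problem.

\section{Conclusion}
\label{sec:conclusion}

We replaced the global positivity assumption of semi-offline RL by signed positivity. The new condition is necessary and sufficient for unbiased evaluation of all classifiers, and its square-integrable version is necessary and sufficient for root-$n$ evaluation. It is also equivalent to identification for threshold policies, and for hereditary policies with binary or continuous tests. In the latter case it has an explicit form, although deciding it in general is PSPACE-complete.

\appendix

\section{Proof of Theorem \ref{thm:dr}}
\label{app:dr}

By NUC, $A^t$ has law $\pi_\beta^t$ given $H^{t-1}$. Hence, for bounded $F$,
\begin{equation}
\label{eq:onestep}
\E\big[F(H^{t-1},A^t)/\pi_\beta^t\mid H^{t-1}\big]=\sum_{a^t\in\mathcal A^t}F(H^{t-1},a^t).
\end{equation}
Theorem~\ref{thm:id} gives $J=\E[\omega^TV^T]$. Equations \eqref{eq:bellman} and \eqref{eq:onestep} give $\E[\omega^tV^t]=\E[\omega^tQ^t]=\E[\omega^{t-1}V^{t-1}]$, so $J=\E[V^0]$.

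Put $\Delta^t=\hat Q^t-Q^t$ and $D^t=\hat V^t-V^t$. Then $D^T=0$, and $D^{t-1}=\E[\Delta^t/\pi_\beta^t\mid H^{t-1}]$ by \eqref{eq:onestep}. Since $\E[\hat\omega^t(V^t-Q^t)]=0$,
\[
\E[\hat\psi]-J=\E[D^0]+\sum_{t=1}^T\E[\hat\omega^t(D^t-\Delta^t)]
=\sum_{t=1}^T\E[\hat\omega^{t-1}D^{t-1}-\hat\omega^t\Delta^t].
\]
Substituting for $D^{t-1}$ gives \eqref{eq:remainder}.

The last claim follows by the standard cross-fitting argument \cite{chernozhukov}. Condition on the training data for one fold. The uniform bounds and $\|D^{t-1}\|_2\leq\|\Delta^t\|_2/\varepsilon_0$ imply $\|\hat\psi-\psi\|_2=o_p(1)$. By Chebyshev's inequality, the fold average of $\hat\psi-\psi$ differs from its conditional mean by $o_p(n^{-1/2})$. That mean is $o_p(n^{-1/2})$ by \eqref{eq:remainder} and the Cauchy--Schwarz inequality. Thus $\hat J_{DRL}$ is the sample mean of $\psi$ up to $o_p(n^{-1/2})$, and the central limit theorem applies. \qed

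\section{Proof of Theorem \ref{thm:complete}}
\label{app:complete}

Given a simulator with integrable weights, the sample mean of $\sum_s\rho_sC'_s$ is unbiased on $\mathcal U$ by Theorem~\ref{thm:id}. Its variance is at most $\frac3{2n}\|f_C\|_\infty^2\,\E[(\sum_s|\rho_s|)^2]$. This proves both forward implications and the risk bound.

We prove the converses together, with $q=1$ in part (a) and $q=2$ in part (b). Let $L^q_R$ be the space of $q$-integrable functions of the record. For $w\in L^q_R$, put
\[
(Bw)(z,y)=\sum_a\pi_\beta(a\mid z)\,w(a,z_a,y)=\E[w(R)\mid Z=z,Y=y].
\]
The sum is finite, so almost sure convergence of $w_n$ to $w$ implies almost sure convergence of $Bw_n$ to $Bw$. We use two classical facts about a sequence that is bounded in $L^1$ of a probability space.
\begin{enumerate}
\item[(K)] It has a subsequence whose Ces\`aro means converge almost surely \cite{komlos}. By Fatou's lemma, the limit inherits any $L^q$ bound on the sequence.
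\item[(S)] It has a subsequence that is the sum of a uniformly integrable sequence and a sequence with pairwise disjoint supports (the subsequence splitting lemma \cite[Section~5.2]{albiac}). The second sequence tends to zero pointwise.
\end{enumerate}

\noindent\textbf{Step 1: For each classifier, $\phi=Bw$ for some $w\in L^q_R$.}
Let $h(Z,Y)$ be bounded with mean zero, and put $\bar h=\E[h\mid R]$. For small $|\theta|$, the law $P_\theta=(1+\theta h)P$ lies in $\mathcal U$. It multiplies the law of the record by $1+\theta\bar h$, and $J(P_\theta)=J(P)+\theta\E[\phi h]$.

In case (a), let $\hat J(R_1,\dots,R_n)$ be unbiased. Then $\E[\hat J\prod_j(1+\theta\bar h(R_j))]=J(P_\theta)$. Comparing coefficients of $\theta$ gives
\begin{equation}
\label{eq:riesz}
\E[\phi h]=\E[w\bar h]\quad\text{for all bounded centered }h,
\end{equation}
where $w(r)=\sum_j\E[\hat J\mid R_j=r]$ belongs to $L^1_R$.

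In case (b), suppose that $\|\bar h\|_2\leq1$ and take $\theta=n^{-1/2}$ with $n$ large. The likelihood ratio of $n$ records has second moment at most $(1+1/n)^n\leq e$. If $\hat J$ has risk at most $r$ on $\mathcal U$, the Cauchy--Schwarz inequality gives
\[
n^{-1/2}|\E[\phi h]|\leq\E_{P_\theta}|\hat J-J(P_\theta)|+\E_{P_\theta}|\hat J-J(P)|\leq(1+\sqrt e)\sqrt r.
\]
Hence $|\E[\phi h]|\leq M_0:=(1+\sqrt e)\liminf_n\sqrt{n\mathcal R_n}$. By scaling, $|\E[\phi h]|\leq M_0\|\bar h\|_2$ for all bounded centered $h$. So $\bar h\mapsto\E[\phi h]$ is a well-defined bounded functional on a subspace of $L^2_R$. The Riesz theorem yields \eqref{eq:riesz} with $w\in L^2_R$.

In both cases $\E[w\bar h]=\E[(Bw)h]$, so \eqref{eq:riesz} shows that $\phi-Bw$ is constant. Since $B1=1$, we may absorb the constant into $w$.

\medskip
\noindent\textbf{Step 2: A uniform bound.}
Fix a script $s=(a',\xi)$ and a label $y_0$. Put $m=\con(a')$ and
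\[
g(z,y)=\pi_\alpha(a'\mid z)\,\I(z_{\dis(a')}=\xi)\,\I(y=y_0).
\]
For $S\subseteq(0,1)^m$, consider the classifier that predicts a label other than $y_0$ exactly when the pattern is $a'$, the discrete results are $\xi$, and $z_m\in S$. For it, $\phi\,\I(y=y_0)=g\one_S(z_m)$. Multiplying the function from Step~1 by $\I(y=y_0)$ shows that $g\one_S\in B(L^q_R)$. Our aim is to find
\begin{equation}
\label{eq:aim}
v\in L^q_R\quad\text{with}\quad Bv=g\quad\text{and}\quad v(a,\cdot,\cdot)=0\text{ unless }a\supseteq m.
\end{equation}
If $m=\emptyset$, we already have it. So assume $m\neq\emptyset$.

The Borel subsets of $(0,1)^m$, modulo null sets, form a complete metric space under the Lebesgue measure of the symmetric difference. This space is the union of the sets
\[
\mathcal F_N=\{S:\ g\one_S=Bw\text{ for some }w\text{ with }\|w\|_q\leq N\},\qquad N=1,2,\dots
\]
Each $\mathcal F_N$ is closed. Indeed, if $S_n\to S$, pass to a subsequence along which the indicators converge almost everywhere, and apply (K) to the corresponding $w_n$.

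By Baire's theorem, some $\mathcal F_N$ contains a ball of radius $\eta>0$ around a set $S_0$. If $S$ has measure less than $\eta$, then $\one_S=\one_{S_0\cup S}-\one_{S_0\setminus S}$ shows that $S\in\mathcal F_{2N}$. Every set is a disjoint union of a fixed number of such small sets. Consequently there is an $M_1$ such that, for every function $\chi(z_m)$ with values $\pm1$, we have $g\chi=Bw$ for some $w$ with $\|w\|_q\leq M_1$.

\medskip
\noindent\textbf{Step 3: Removing records that lack a continuous result.}
Let $r_n(u)=(-1)^{\lfloor2^nu\rfloor}$ be the Rademacher functions. They satisfy $\int_0^1r_nF\to0$ for every integrable $F$. Put $\chi_n=\prod_{i\in m}r_n(z_i)$, and choose $w_n$ with $g\chi_n=Bw_n$ and $\|w_n\|_q\leq M_1$. Define
\[
v_n=\I(a\supseteq m)\,\chi_nw_n,\qquad u_{n,a}(z,y)=\pi_\beta(a\mid z)\,w_n(a,z_a,y).
\]
Then $v_n$ is a function of the record, $\|v_n\|_q\leq M_1$, and $\E|u_{n,a}|\leq M_1$. Since $\chi_n^2=1$,
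\begin{equation}
\label{eq:split}
g=Bv_n+\sum_{a\not\supseteq m}\chi_nu_{n,a}.
\end{equation}

For each $a\not\supseteq m$, fix $i\in m\setminus a$ and let $\mathcal G_a$ be the $\sigma$-field generated by $(Z_{I\setminus\{i\}},Y)$. The function $u_{n,a}$ depends only on $(z_a,y)$, so it is $\mathcal G_a$-measurable. Apply (S) on $\mathcal G_a$, successively for the finitely many $a$. Along a common subsequence, we obtain $u_{n,a}=u'_{n,a}+u''_{n,a}$, where $(u'_{n,a})_n$ is $\mathcal G_a$-measurable and uniformly integrable, and $u''_{n,a}\to0$ pointwise.

Let $h(Z,Y)$ be bounded. The conditional law of $Z_i$ given $\mathcal G_a$ has a density. Therefore $\E[r_n(Z_i)h\mid\mathcal G_a]$ is uniformly bounded and tends to zero almost surely. The other factors of $\chi_n$ are $\mathcal G_a$-measurable. Uniform integrability now gives
\[
\big|\E[\chi_nu'_{n,a}h]\big|\leq\E\Big[|u'_{n,a}|\,\big|\E[r_n(Z_i)h\mid\mathcal G_a]\big|\Big]\longrightarrow0.
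\]
Thus $\sum_{a\not\supseteq m}\chi_nu'_{n,a}$ tends to zero weakly in $L^1(P)$.

By Mazur's lemma, convex combinations of its successive tails tend to zero in norm, and along a subsequence almost surely. The same combinations of $\sum_{a\not\supseteq m}\chi_nu''_{n,a}$ tend to zero pointwise. Let $\bar v_n$ be the corresponding combinations of the $v_n$. By \eqref{eq:split}, $B\bar v_n\to g$ almost surely. Each $\bar v_n$ has norm at most $M_1$ and vanishes unless $a\supseteq m$. Applying (K) to $(\bar v_n)$ yields a function $v$ satisfying \eqref{eq:aim}.

\medskip
\noindent\textbf{Step 4: The simulator.}
Call this function $v_{s,y_0}$, and set
\[
\lambda_s(a,z_a,y)=\pi_\beta(a\mid z)\sum_{y_0}v_{s,y_0}(a,z_a,y).
\]
Then \eqref{eq:aim} gives (S1) and (S2), and $\rho_s=\sum_{y_0}v_{s,y_0}\in L^q_R$. \qed

\section{Proof of Theorem \ref{thm:threshold}}
\label{app:threshold}

We begin with a lemma that turns finite obstructions into perturbations of $P$. A finite signed measure $\mu$ on the range of $Z$ is \emph{invisible} to a policy $\pi$ if
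\[
\int\pi(a\mid z)\one_S(z_a)\,\mu(dz)=0\quad\text{for all patterns }a\text{ and sets }S.
\]
It suffices to check this on the countably many boxes with rational endpoints.

\begin{lemma}[Finite witnesses]
\label{lem:witness}
Let $Z^{(1)},\dots,Z^{(N)}$ be jointly distributed random points, each with a marginal $\nu$-density, and let $c_1,\dots,c_N$ be constants. Suppose that, with positive probability, $\mu=\sum_lc_l\delta_{Z^{(l)}}$ is invisible to $\pi_\beta$ but not to $\pi_\alpha$. Then some error rate is not identified.
\end{lemma}

\begin{proof}
By countability, and after changing the sign of $\mu$ if necessary, there are a pattern $a'$, a box $S$ and an event $\Omega$ of positive probability with the following property. On $\Omega$, the measure $\mu$ is invisible to $\pi_\beta$ and $\int\pi_\alpha(a'\mid z)\one_S(z_{a'})\,d\mu>0$.

Fix a label $y_0$, and let $q_l$ be the density of $Z^{(l)}$. Since $p>0$, we can shrink $\Omega$, keeping its probability positive, so that $q_l(Z^{(l)})\leq Mp(Z^{(l)},y_0)$ on $\Omega$ for all $l$ and some constant $M$. The measure $\bar\mu=\E[\one_\Omega\,\mu]$ then has a density bounded in absolute value by $M\sum_l|c_l|\,p(\cdot,y_0)$. It is invisible to $\pi_\beta$, and summing over patterns shows that its total mass is zero.

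For small $\theta>0$, the measure $\tilde P=P+\theta\,\bar\mu\otimes\delta_{y_0}$ is therefore a law of full support that yields the same law of $R$. Take the classifier that predicts a label other than $y_0$ exactly when the pattern is $a'$ and $z_{a'}\in S$. Its error rate satisfies
\[
J(\tilde P)-J(P)=\theta\int\pi_\alpha(a'\mid z)\one_S(z_{a'})\,d\bar\mu>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Section~\ref{sec:signed} shows that (iii) implies (iv) and that (iv) implies (i).

\emph{(ii) implies (iii).}
For each reached cell, write $\one_{a',k'}=\sum_{a,k}\kappa^{a',k'}_{a,k}\one_{a,k}$ using only the cells allowed in (ii). Set all other coefficients to zero, including those of unreached cells. Let $[z]$ be the bin vector of $z$. For $s=(a',\xi)$ and $a\supseteq\con(a')$, define
\[
\lambda_s(a,z_a,y)=\pi_\alpha\big(a'\mid\xi,z_{\con(a')}\big)\,\kappa^{a',k'}_{a,[z]_a},\qquad k'=\big(\xi,[z]_{\con(a')}\big),
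\]
and put $\lambda_s=0$ for other $a$. This is bounded and satisfies (S1). If $(a',k')$ is reached, then $\sum_a\kappa^{a',k'}_{a,[z]_a}=\one_{a',k'}([z])=\I(z_{\dis(a')}=\xi)$, which gives (S2). If it is not reached, both sides of (S2) vanish almost everywhere.

\emph{(i) implies (ii).}
Suppose that (ii) fails at a reached cell $(a',k')$, and put $m=\con(a')$. There is a vector $c\in\mathbb R^{\mathcal B}$ with $\langle c,\one_{a',k'}\rangle=1$ and $\langle c,\one_{a,k}\rangle=0$ for every supported cell with $a\supseteq m$.

For each test $i$ and each of its bins $l$, draw two points $\zeta^0_{i,l},\zeta^1_{i,l}$ uniformly from the bin, all independently. For $j\in\mathcal B$ and $\sigma\in\{0,1\}^m$, extended by zeros outside $m$, let $z(j,\sigma)_i=\zeta^{\sigma_i}_{i,j_i}$. Each of these points has a density. Put
\[
\mu=\sum_{j,\sigma}c(j)(-1)^{|\sigma|}\delta_{z(j,\sigma)}.
\]
If $a$ omits some $i\in m$, the terms with $\sigma_i=0$ and $\sigma_i=1$ cancel in the marginal of $\mu$ on $z_a$. If $a\supseteq m$, that marginal has atoms of mass $(-1)^{|\sigma|}\langle c,\one_{a,k}\rangle$ in the cell $(a,k)$, and these vanish on supported cells. So $\mu$ is invisible to $\pi_\beta$.

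In the cell $(a',k')$, the points belonging to different $\sigma$ are almost surely distinct. The point with $\sigma=0$ has mass one and is uniform in the cell. Since the cell is reached, $\pi_\alpha(a'\mid\cdot)$ is positive there with positive probability. Lemma~\ref{lem:witness} contradicts (i).
\end{proof}

\section{Proofs of Theorem \ref{thm:flip} and Corollary \ref{cor:marginal}}
\label{app:flip}

\begin{proof}[Proof of Theorem \ref{thm:flip}(a)]
Suppose that flip positivity fails for $m$. Then there are a pattern $a'\supseteq m$, values $\xi$ for $\dis(m)$, and a set $G\subseteq\{z:z_{\dis(m)}=\xi\}$ of positive measure with two properties. First, $\pi_\alpha(a'\mid z)>0$ on $G$. Second, $\pi_\beta(A\supseteq m\mid\tilde z)=0$ whenever $\tilde z$ agrees with a point of $G$ outside $\dis(m)$.

For $i\in\dis(m)$, put $\zeta_i^0=\xi_i$ and fix another value $\zeta_i^1$. Draw $\zeta_i^0,\zeta_i^1$ for $i\in\con(m)$, and $\zeta_i$ for $i\notin m$, uniformly and independently. Consider
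\[
\mu=\bigotimes_{i\in m}\big(\delta_{\zeta_i^0}-\delta_{\zeta_i^1}\big)\otimes\bigotimes_{i\notin m}\delta_{\zeta_i},
\]
and call its $2^{|m|}$ points corners.

The corner with all superscripts zero lies in $G$ with some probability $\gamma>0$. Requiring an event to hold for two independent copies of one coordinate leaves probability at least the square of the original probability, by the Cauchy--Schwarz inequality. Apply this to the coordinates in $\con(m)$ one after another. With probability at least $\gamma^{2^{|\con(m)|}}$, all corners with discrete values $\xi$ on $\dis(m)$ lie in $G$.

On this event, $\pi_\beta(a\mid\cdot)$ vanishes at every corner if $a\supseteq m$. If $a\not\supseteq m$, the marginal of $\mu$ on $z_a$ is zero. So $\mu$ is invisible to $\pi_\beta$. The corners almost surely have distinct projections on $a'$, and $\pi_\alpha(a'\mid\cdot)>0$ at those in $G$. So $\mu$ is not invisible to $\pi_\alpha$, and Lemma~\ref{lem:witness} applies.
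\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flip}(b)]
For a pattern $b$, let $D_b$ be the set of covered values of $z_b$. For $x\in D_b$, let $a^*_b(x)$ be the first covering pattern in a fixed ordering. These objects are measurable by Fubini's theorem. If $F(z_b)$ is bounded and vanishes outside $D_b$, then almost everywhere
\begin{equation}
\label{eq:cover}
F(z_b)=\sum_{a\supseteq b}F(z_b)\,\I\big(a_b^*(z_b)=a\big)\,\I\big(\pi_\beta(a\mid z)>0\big).
\end{equation}
The term indexed by $a$ is a bounded function of $z_a$ that vanishes where $\pi_\beta(a\mid z)=0$. Fix a script $(a',\xi)$. It is thus enough to write the right side of (S2) as a finite sum of such functions $F$, each on a pattern containing $\con(a')$.

Let $b$ be the smallest closed pattern containing $a'$, and let $m$ be the set of maximal elements of $b\setminus O$. Then $m\subseteq a'$, every closed pattern containing $m$ contains $b$, and $b\setminus u$ is closed for every $u\subseteq m$.

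For $e\subseteq\dis(m)$, let $x^e$ denote $x$ with the binary coordinates in $e$ flipped. Call $e$ \emph{good} for a value $x$ of $z_b$ if $(x^e)_{b\setminus u}\in D_{b\setminus u}$ for all $u\subseteq e$. For almost every $z$ with $\pi_\alpha(a'\mid z)>0$, flip positivity gives a set $e\subseteq\dis(m)$ and a pattern $a\supseteq m$ with $\pi_\beta(a\mid z^e)>0$. This pattern is closed, so it contains $b$. Flips preserve null sets, so heredity shows that $e$ is good for $z_b$, again for almost every such $z$. Let $e(x)$ be the first good set for $x$, where one exists.

Let $\eta$ range over the values on $\dis(b)$ that extend $\xi$, and put
\[
W_{\eta,e}(z_{\con(b)})=\pi_\alpha\big(a'\mid\eta,z_{\con(b)}\big)\,\I\big(e(\eta,z_{\con(b)})=e\big).
\]
For $i\in e$, we have $\I(z_i=\eta_i)=1-\I(z_i=\eta_i^e)$. Expanding the product of these identities gives, almost everywhere,
\begin{align*}
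\pi_\alpha(a'\mid z)\,\I(z_{\dis(a')}=\xi)
&=\sum_{\eta,e}W_{\eta,e}(z_{\con(b)})\,\I(z_{\dis(b)}=\eta)\\
&=\sum_{\eta,e}\ \sum_{u\subseteq e}(-1)^{|e\setminus u|}\,W_{\eta,e}(z_{\con(b)})\,
\I\big(z_{\dis(b)\setminus u}=\eta^e_{\dis(b)\setminus u}\big).
\end{align*}
Each summand is a bounded function of $z_{b\setminus u}$. It vanishes outside $D_{b\setminus u}$ by the definition of a good set. Since $u$ contains only discrete tests, $b\setminus u\supseteq\con(a')$. Applying \eqref{eq:cover} to each summand and collecting terms by $a$ gives a bounded simulator. The stated equivalences follow from Theorem~\ref{thm:id} and part (a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:marginal}]
Each value of $z_O$ has finitely many completions, all of positive conditional probability. Flip positivity for $m=a'\setminus O$ therefore gives the stated condition.

Conversely, suppose that the condition holds, and take $z$ outside a null set with $\pi_\alpha(a'\mid z)>0$. There are a completion $z^*$ of $z_O$ and a pattern $a\supseteq a'$ with $\pi_\beta(a\mid z^*)>0$. For any $m\subseteq a'$, heredity shows that $z^*_{O\cup m}$ is covered. Let $\tilde z$ equal $z^*$ on $m\setminus O$ and $z$ elsewhere. It is one of the finitely many completions of $z^*_{O\cup m}$, so $\pi_\beta(A\supseteq m\mid\tilde z)>0$. Thus flip positivity holds, and Theorem~\ref{thm:flip} applies.
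\end{proof}

\section{Proof of Theorem \ref{thm:pspace}}
\label{app:pspace}

Cells are now words $w$ over $\{0,1,?\}$. Let $\one_w$ be the indicator of the binary words obtained by filling in the question marks.

\medskip
\noindent\textbf{Membership.}
Form a matrix with one row for each $w\in\{0,1,?\}^T$, equal to $\one_w$ if $w$ is supported and zero otherwise. Form a second matrix in the same way from the words that are supported or reached. By Theorem~\ref{thm:threshold}, we must decide whether their ranks agree. The matrices have size $2^{O(T)}$, and each entry is computable in polynomial time by running the policies. The rank of an integer matrix is computable in uniform $\mathrm{NC}^2$ \cite{allender}, and hence in space $O(\log^2N)$ for input size $N$ \cite{borodin}. Recomputing entries when they are needed gives a polynomial-space algorithm.

\medskip
\noindent\textbf{A hard connectivity problem.}
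Wrochna \cite[Theorem~3]{wrochna} proved that there is a fixed digraph $(\Sigma,E)$ for which the following problem is PSPACE-complete. Given two walks of equal length, can one be turned into the other by changing one vertex at a time, so that every intermediate sequence is a walk?

We encode this problem in a hypercube by set-valued walks, as in the Hom complex \cite{babson}. For walks with $\ell$ vertices, let $n=\ell|\Sigma|$. Identify $\{0,1\}^n$ with sequences $(S_1,\dots,S_\ell)$ of subsets of $\Sigma$. Let $F$ consist of the sequences in which every $S_j$ is nonempty and $S_j\times S_{j+1}\subseteq E$ for all $j<\ell$. Note that $0^n\notin F$. Let $u,v\in F$ encode the two walks by singletons.

The instance is positive exactly when $u$ and $v$ are connected within $F$ by single-bit changes. Indeed, changing a vertex from $x$ to $x'$ corresponds to $\{x\}\to\{x,x'\}\to\{x'\}$. Conversely, every selection of one vertex from each set of a member of $F$ is a walk. Any two selections from the same member can be turned into each other, and adjacent members have a selection in common.

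\medskip
\noindent\textbf{The policies.}
An \emph{edge of $F$} is a word with exactly one question mark whose two completions both lie in $F$. Let $\mathcal W\subseteq\{0,1,?\}^{n+1}$ consist of the following words, where juxtaposition denotes concatenation:
\[
1\,?^n;\qquad 0z\ \text{ for }z\in\{0,1\}^n\setminus\{v\};\qquad ?v;\qquad 1u;\qquad 1w\ \text{ for each edge }w\text{ of }F.
\]
Set $T=n+2$. The retrospective policy may take or skip each of the first $n+1$ tests. It may always skip the last test, and may take it exactly when the record so far lies in $\mathcal W$. The agent takes only the last test.

Membership in $\mathcal W$ can be tracked with a bounded number of states at each time. Each of the first four families needs a bounded number of flags. For the fifth, it suffices to remember two consecutive blocks of $|\Sigma|$ symbols, whether a question mark has occurred, and whether a constraint has failed for either completion. The tables can be constructed in polynomial time.

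The supported indicators are functions that do not depend on $z_T$, together with $\one_w\I(z_T=j)$ for $w\in\mathcal W$ and $j\in\{0,1\}$. The reached indicators are $\I(z_T=j)$. Hence condition (ii) of Theorem~\ref{thm:threshold} is equivalent to
\begin{equation}
\label{eq:one}
1\in\mathcal L:=\operatorname{span}\{\one_w:w\in\mathcal W\}.
\end{equation}
For sufficiency, multiply \eqref{eq:one} by $\I(z_T=j)$. For necessity, take a representation of $\I(z_T=1)$ and subtract its value at $z_T=0$ from its value at $z_T=1$.

\medskip
\noindent\textbf{Correctness.}
Suppose that $u$ and $v$ are connected. The space $\mathcal L$ contains $\one_{1u}$, and it contains $\one_{1z}+\one_{1z'}$ for adjacent $z,z'\in F$. Subtracting along a path gives $\one_{1v}\in\mathcal L$. Therefore
\[
1=\one_{1?^n}+\sum_{z\neq v}\one_{0z}+\one_{?v}-\one_{1v}\in\mathcal L.
\]

Suppose instead that the component $K$ of $v$ in $F$ does not contain $u$. Let $|z|$ be the number of ones in $z$. Define a vector $c$ on $\{0,1\}^{n+1}$ by
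\[
c(1z)=(-1)^{|z|-|v|}\ \text{ for }z\in K,\qquad c(0v)=-1,\qquad c(1\,0^n)=-\sum_{z\in K}(-1)^{|z|-|v|},
\]
and by zero elsewhere. It is orthogonal to the indicators of the first four families by construction. An edge of $F$ has either both endpoints in $K$, with opposite signs, or neither endpoint in $K$. So $c$ is orthogonal to all of $\mathcal L$. But $\langle c,1\rangle=-1$, so \eqref{eq:one} fails. \qed

\end{document}
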